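\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Stackelberg stopping games with singular transition kernels}
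\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the entropy-regularized Stackelberg stopping game of Zhang and Zhou, with discounting and bounded Borel payoffs, for a Markov chain on a Polish space. They obtained regular equilibria when all one-step laws have densities with respect to a single probability $\mu$. We determine which singular transitions can be added to this class.

Let $R$ be any Markov kernel with $\mu R\ll\mu$, and let $R^\circ$ be $R$ with the probability of staying at the current state removed. Every game whose kernel satisfies $\Pi(x,\cdot)\ll\mu+R(x,\cdot)$ has a regular equilibrium at $\mu$-almost all states if and only if $R^\circ$ is compact from $L^\infty(\mu)$ to $L^1(\mu)$. If, from each state, some power of $R^\circ$ has a density, the same criterion governs existence at all states. This covers Metropolis chains, random walks with spherical steps and the GARCH(1,1) model. It also shows that two-step densities alone do not guarantee a regular equilibrium. For real-analytic state space models with multi-step densities, we prove that the unregularized game has $\varepsilon$-equilibria even when the criterion fails.
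\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game \cite{Dynkin} is played by two agents who watch a stochastic process, each of whom may end the game. Zhang and Zhou \cite{ZZ} introduced a version in discrete time in which a leader (she) announces her stopping policy and a follower (he) then reacts to it. The leader's problem is time inconsistent, so one looks for a Markov policy that none of her successive selves wishes to change. If the follower always stops at his earliest optimal time, there may be no such policy. Zhang and Zhou therefore add an entropy term to his payoff. Their main existence result \cite[Theorem 3.26]{ZZ} gives an equilibrium of the regularized game, called a regular equilibrium, and from it they obtain $\varepsilon$-equilibria of the original game. The structural hypothesis is that all one-step laws $\Pi(x,\cdot)$ are dominated by one probability $\mu$.

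The same hypothesis runs through the theory of stationary equilibria in nonzero-sum stochastic games. Randomized Markov equilibria of discounted Dynkin games exist on countable state spaces \cite{CLN}. On general spaces, domination gives stationary $\varepsilon$-equilibria \cite{Nowak,JN}, equilibria with a public signal \cite{NR}, and exact equilibria under an additional condition on the densities \cite{HS}. The recent paper \cite{SAY} works instead with kernels that are setwise continuous in the state. Such a kernel is again dominated, by $\sum_n2^{-n}\Pi(x_n,\cdot)$ for a dense sequence $(x_n)$. On the negative side, Levy \cite{Levy} constructed a stochastic game with deterministic transitions and no stationary $\varepsilon$-equilibrium, and Levy and McLennan \cite{LM} constructed a dominated game with no exact stationary equilibrium.

Many familiar chains are neither dominated nor deterministic. A price that stays unchanged with positive probability has an atom at the current state. A GARCH model moves two coordinates with one shock, so its one-step law lies on a curve. An autoregression of order two copies one coordinate into another. The results above do not say whether equilibria exist for such chains.

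In this paper we allow the chain to move according to any law dominated by $\mu+R(x,\cdot)$, where $R$ is an arbitrary kernel with $\mu R\ll\mu$. Let $R^\circ$ be $R$ with its holding probabilities removed. Theorem \ref{thm:main} states that all games in this class have a regular equilibrium at $\mu$-almost every state if and only if $R^\circ:L^\infty(\mu)\to L^1(\mu)$ is compact. If from each state some power of $R^\circ$ has a density, ``almost every'' can be replaced by ``every''. The theorem of Zhang and Zhou is the case $R(x,\cdot)=\mu$. The first two examples above satisfy the criterion and the third does not. Thus regular equilibria can fail to exist even when all two-step laws have densities. Necessity here is a statement about the class: when the criterion fails, we construct one game in the class without an equilibrium.

We then turn to $\varepsilon$-equilibria, which survive beyond this threshold. Theorem \ref{thm:analytic} provides them when $R$ comes from a real-analytic recursion $X_{t+1}=F(X_t,\xi_{t+1})$ on connected domains, with absolutely continuous noise, provided that from each state some multi-step law has a density. For linear systems Kalman's rank condition is enough. The payoffs need only be bounded and Borel. We do not address the question, raised in \cite{ZZ}, of exact feedback equilibria of the unregularized game.

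Our proofs borrow from several sources. The weak fixed-point argument for a convexified payoff correspondence follows \cite{NR}. Holding at the current state makes our correspondence nonconvex, but only on an open region where a pure action is available. This resembles the mixed semicontinuity used for differential inclusions in \cite{Olech,FG}; we handle it by a category argument. The counterexample shares with \cite{LM} the idea of forcing oscillations that a weak limit cannot reproduce, and has to do so for an arbitrary noncompact kernel. Theorem \ref{thm:analytic} uses a qualitative form of the smoothing property of Radon transforms \cite{CNSW,Seeger}, together with the linear-algebraic treatment of discrete-time control systems in \cite{Grizzle}.

Section \ref{sec:game} recalls the game. Section \ref{sec:results} contains the results and examples. Their proofs are given in Section \ref{sec:proof}.

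\section{The Infinite-Horizon Stackelberg Stopping Game}\label{sec:game}

The model in this section is that of \cite[Section 3]{ZZ}, without the domination hypothesis. Let $X$ be a Markov chain on a Polish space $\bX$ with Borel transition kernel $\Pi$. For a kernel $Q$ we write $Qu(x)=\int u(y)Q(x,dy)$ and $\mu Q=\int Q(x,\cdot)\mu(dx)$.

Player 1 is the leader and Player 2 is the follower. If the game ends at time $t$, Player $i$ receives $\delta_i^tf_i(X_t)$ when that player alone stops, $\delta_i^tg_i(X_t)$ when the opponent alone stops, and $\delta_i^th_i(X_t)$ when both stop. Throughout, $\delta_i\in(0,1)$ and $f_i,g_i,h_i$ are bounded Borel functions.

Let $\cR_0$ be the set of Borel functions $\bX\to[0,1]$. A policy $p\in\cR_0$ of the leader gives her stopping probability at each state. The follower sees her current action and uses a pair $(r,q)\in\cR_0^2$: he stops with probability $r_x$ if she stops, and with probability $q_x$ if she continues. The expected payoffs are denoted by $J_i(x,p,(r,q))$. The policy $p'\oplus_1p$ uses $p'$ at time $0$ and $p$ afterwards.

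\begin{definition}[\textbf{$\varepsilon$-Equilibrium}]\label{def:eps}
A triple $(p,(r,q))$ is an $\varepsilon$-equilibrium if, for all $x\in\bX$ and $p',r',q'\in\cR_0$,
\begin{align*}
J_2(x,p'\oplus_1p,(r,q))&\ge J_2(x,p'\oplus_1p,(r',q'))-\varepsilon,\\
J_1(x,p,(r,q))&\ge J_1(x,p'\oplus_1p,(r,q))-\varepsilon.
\end{align*}
\end{definition}

\subsection{The follower's problem}
In the regularized game with parameter $\lambda>0$, the follower also collects, in each period up to the end of the game, $\lambda$ times the Shannon entropy of his randomization, discounted by $\delta_2$. Put
\[
\ell(x,b):=\lambda\log\big(e^{f_2(x)/\lambda}+e^{b/\lambda}\big),\qquad
q^*(x,b):=\frac1{1+e^{(b-f_2(x))/\lambda}}.
\]
If the leader stops, his best response is $r=(1+e^{(g_2-h_2)/\lambda})^{-1}$, and the two players obtain
\[
V_S:=rh_1+(1-r)f_1,\qquad W_S:=\lambda\log\big(e^{h_2/\lambda}+e^{g_2/\lambda}\big).
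\]
His value $W$ against $p\in\cR_0$ solves the Bellman equation
\begin{equation}\label{eq:W}
W=pW_S+(1-p)W_C,\qquad W_C:=\ell(\cdot,\delta_2\Pi W),
\end{equation}
and his best response when she continues is $q=q^*(\cdot,\delta_2\Pi W)$.

\subsection{The leader's problem}
Given this response, the leader's payoff $V$ solves
\begin{equation}\label{eq:V}
V=pV_S+(1-p)V_C,\qquad V_C:=qg_1+(1-q)\delta_1\Pi V.
\end{equation}
For every kernel $\Pi$, equations \eqref{eq:W} and \eqref{eq:V} have unique bounded Borel solutions, by contraction in the supremum norm. The deviation $p'\oplus_1p$ pays her $p'V_S+(1-p')V_C$. Hence no deviation is profitable at a state exactly when
\begin{equation}\label{eq:max}
V=\max\{V_S,V_C\}
\end{equation}
holds there. Equivalently, $p=1$ if $V_S>V_C$ and $p=0$ if $V_S<V_C$.

\begin{definition}[\textbf{Regular Equilibrium}]
A policy $p\in\cR_0$ is a regular equilibrium if \eqref{eq:max} holds at every state. Given a probability $\mu$ with $\mu\Pi\ll\mu$, it is a $\mu$-regular equilibrium if \eqref{eq:max} holds $\mu$-a.e.
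\end{definition}

The first notion is \cite[Definition 3.8]{ZZ}. Under the second, a chain started from a law dominated by $\mu$ almost surely never visits a state where the leader wishes to deviate.

\section{Equilibrium Strategies for Singular Kernels}\label{sec:results}

\subsection{Regular Equilibrium Strategy}\label{sec:regular}

\begin{definition}
A reference pair $(\mu,R)$ consists of a probability $\mu$ and a Markov kernel $R$ on $\bX$ with $\mu R\ll\mu$. Its class $\cM(\mu,R)$ is the set of Markov kernels $\Pi$ such that
\[
\Pi(x,\cdot)\ll\mu+R(x,\cdot),\qquad\forall x\in\bX.
\]
The jump part of $R$ is the kernel $R^\circ(x,A):=R(x,A\setminus\{x\})$.
\end{definition}

Every $\Pi\in\cM(\mu,R)$ satisfies $\mu\Pi\ll\mu$. No chain is excluded by this framework: for a kernel $\Pi$ and an initial law $\mu_0$, one can take $R=\Pi$ and $\mu=\sum_{n\ge0}2^{-n-1}\mu_0\Pi^n$.

\begin{definition}
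Let $Q$ be a nonnegative kernel of bounded mass with $\mu Q\ll\mu$. It is compact if $\{Qu:|u|\le1\}$ is relatively compact in $L^1(\mu)$. It is eventually dominated if for each $x\in\bX$ there is $n\ge1$ with $Q^n(x,\cdot)\ll\mu$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $(\mu,R)$ be a reference pair, and fix $\lambda>0$ and $\delta_1,\delta_2\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $R^\circ$ is compact.
\item[(ii)] For every $\Pi\in\cM(\mu,R)$ and all bounded Borel payoffs, there is a $\mu$-regular equilibrium.
\end{enumerate}
If $R^\circ$ is eventually dominated, they are also equivalent to:
\begin{enumerate}
\item[(iii)] For every $\Pi\in\cM(\mu,R)$ and all bounded Borel payoffs, there is a regular equilibrium.
\end{enumerate}
\end{theorem}

The total entropy reward lies between $0$ and $\lambda\log2/(1-\delta_2)$ under all policies. As in \cite[Proposition 3.27]{ZZ}, a regular equilibrium with $\lambda\le(1-\delta_2)\varepsilon/\log2$, together with the follower's response, is therefore an $\varepsilon$-equilibrium.

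\begin{corollary}\label{cor:eps}
If $R^\circ$ is compact and eventually dominated, then every game with kernel in $\cM(\mu,R)$ has an $\varepsilon$-equilibrium for each $\varepsilon>0$.
\end{corollary}

\begin{remark}
To apply Theorem \ref{thm:main} to a given chain, take $R=\Pi$. When (i) fails, the theorem gives some kernel in $\cM(\mu,R)$, not necessarily $R$ itself, for which existence fails. It thus identifies the weakest hypothesis of the form $\Pi(x,\cdot)\ll\mu+R(x,\cdot)$ that guarantees $\mu$-regular equilibria.

Some additional hypothesis is needed for (iii), because (i) does not see $\mu$-null sets. Indeed, take a game with no regular equilibrium (Section \ref{sec:second}), add an isolated absorbing state, and let $\mu$ be the point mass at that state and $R=\Pi$. Then (i) holds and (iii) fails.
\end{remark}

\subsection{Approximate Equilibrium Strategy}\label{sec:approx}

The next result does not require $R^\circ$ to be compact.

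\begin{assumption}\label{asp:analytic}
The sets $\bX\subset\bR^d$ and $U\subset\bR^m$ are open and connected, and $F:\bX\times U\to\bX$ is real analytic. The probabilities $\mu$ on $\bX$ and $\sigma$ on $U$ are equivalent to Lebesgue measure, and $R(x,\cdot)$ is the law of $F(x,\xi)$ for $\xi\sim\sigma$. For each $x$ there is $n\ge1$ with $R^n(x,\cdot)\ll\mu$.
\end{assumption}

\begin{theorem}\label{thm:analytic}
Let Assumption \ref{asp:analytic} hold. Then $(\mu,R)$ is a reference pair. For every $\Pi\in\cM(\mu,R)$, all bounded Borel payoffs and each $\varepsilon>0$, there is an $\varepsilon$-equilibrium.
\end{theorem}

The class $\cM(\mu,R)$ contains every chain $X_{t+1}=F(X_t,\xi_{t+1})$ whose noise has a conditional Lebesgue density given $X_t$. That density need only be Borel.

\subsection{Special Cases and Application Examples}\label{sec:examples}

\subsubsection{Chains that may stay at the current state}
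Let $R$ be the identity kernel, so that $R^\circ=0$. Theorem \ref{thm:main} gives the following.

\begin{corollary}
Suppose there is a probability $\mu$ with $\Pi(x,\cdot\setminus\{x\})\ll\mu$ for all $x$. Then a regular equilibrium exists for each $\lambda>0$.
\end{corollary}

This applies to Metropolis--Hastings chains with a proposal density, and to discretely observed compound Poisson processes with a jump density. Such a chain is not dominated once its holding probability is positive at uncountably many states.

\subsubsection{Random walks and GARCH models}

\begin{proposition}\label{prop:affine}
Let $\mu$ be the standard Gaussian law on $\bR^d$. Let $R(x,\cdot)$ be the law of $Hx+\xi$, where $H$ is an invertible matrix and $\xi$ has law $\sigma$ with characteristic function $\hat\sigma$. If $\hat\sigma(k)\to0$ as $|k|\to\infty$, then $R^\circ$ is compact. If $H$ is the identity, then $R^\circ$ is compact if and only if $\hat\sigma(k)\to\sigma(\{0\})$ as $|k|\to\infty$.
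\end{proposition}

If a convolution power of $\sigma$ is absolutely continuous, then $\hat\sigma\to0$ by the Riemann--Lebesgue lemma. Every game driven by such a random walk therefore has a regular equilibrium. An example is the walk with steps uniform on a sphere in $\bR^d$, $d\ge2$.

Next consider a game option with a dominant issuer, as in \cite[Section 3.4.3]{ZZ}, with bounded payoffs. Suppose that the log-price and its variance follow the GARCH(1,1) recursion
\[
s_{t+1}=s_t+\eta_{t+1},\qquad v_{t+1}=\omega+\beta v_t+\alpha\eta_{t+1}^2,\qquad\omega,\alpha,\beta>0,
\]
where $\eta_{t+1}$ has a conditional density given $(s_t,v_t)$. Extend the model to $\bR^2$ by using any density when $v_t\le0$. Its kernel belongs to $\cM(\mu,R)$ with $H=\operatorname{diag}(1,\beta)$ and $\sigma$ the law of $(Z,\omega+\alpha Z^2)$, $Z$ standard normal. We have
\[
|\hat\sigma(k)|=(1+4\alpha^2k_2^2)^{-1/4}\exp\Big(-\frac{k_1^2}{2(1+4\alpha^2k_2^2)}\Big)\longrightarrow0.
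\]
The map $(\eta_1,\eta_2)\mapsto(s_2,v_2)$ has Jacobian $2\alpha(\eta_2-\beta\eta_1)$, so $R^2(x,\cdot)\ll\mu$ for every $x$. Hence the game has a regular equilibrium for each $\lambda>0$.

\subsubsection{Autoregressions and moving averages}\label{sec:second}
On $\bR^2$ with Gaussian $\mu$, let $R((x_1,x_2),\cdot)$ be the law of $(x_2,Z)$. Then $R^\circ=R$ maps $\sin(nx_1)$ to $\sin(nx_2)$, so it is not compact. Every $\Pi\in\cM(\mu,R)$ satisfies $\Pi^2(x,\cdot)\ll\mu$ for all $x$. By Theorem \ref{thm:main}, for each $\lambda>0$ there is a game with two-step densities and no regular equilibrium.

Theorem \ref{thm:analytic} still gives $\varepsilon$-equilibria for this class. More generally, it applies to $F(x,\xi)=Ax+B\xi$ whenever $[B,AB,\dots,A^{d-1}B]$ has rank $d$. This includes autoregressions of any order with a conditional density. It also includes a price and its exponential moving average, for which $F((s,a),\xi)=(\xi,\rho a+(1-\rho)\xi)$ with $0<\rho<1$.

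\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminary lemmas}

Let $\bX_a$ be the countable set of atoms of $\mu$ and let $\bX_c:=\bX\setminus\bX_a$. We write $\mu\otimes Q$ for the measure $\mu(dx)Q(x,dy)$. We use two standard measurability results. If $Q'(x,\cdot)\ll Q(x,\cdot)$ for all $x$, the density can be chosen jointly Borel (Doob). A Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector on it \cite[Theorem 18.18]{Kechris}.

Part (b) of the first lemma is an elementary instance of the domination principle of Dodds and Fremlin \cite{DF}.

\begin{lemma}\label{lem:compact}
Let $Q$ be a nonnegative kernel of bounded mass with $\mu Q\ll\mu$.
\begin{enumerate}
\item[(a)] $Q$ is compact if and only if $\|Qu_n\|_{L^1(\mu)}\to0$ whenever $|u_n|\le1$ and $u_n\to0$ weak-$*$ in $L^\infty(\mu)$.
\item[(b)] If $Q$ is compact, $Q'$ is a nonnegative kernel of bounded mass, and $Q'(x,\cdot)\ll\mu+Q(x,\cdot)$ for all $x$, then $Q'$ is compact.
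\item[(c)] The kernels $\one_{\bX_a}Q$ and $Q\one_{\bX_a}$ are compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $Q$ is weak-$*$ continuous, since $(\phi\mu)Q\ll\mu$ for $\phi\in L^1(\mu)$. The claim follows because the unit ball of $L^\infty(\mu)$ is weak-$*$ compact and metrizable.

(b) Adding the rank-one kernel $\mu$ to $Q$, we may assume $Q'(x,dy)=k(x,y)Q(x,dy)$ with $k\in L^1(\mu\otimes Q)$. Approximate $k$ in that space by finite sums of products $\phi(x)\psi(y)$ of bounded functions. Each operator $u\mapsto\phi Q(\psi u)$ is compact, and the approximation holds in the operator norm from $L^\infty(\mu)$ to $L^1(\mu)$.

(c) If $u_n\to0$ weak-$*$, then $u_n$ and $Qu_n$ tend to $0$ at every atom. Now use dominated convergence and (a).
\end{proof}

The second lemma passes from almost all states to all states.

\begin{lemma}\label{lem:everywhere}
Let $Q$ be eventually dominated, and let $K$ be a sub-Markov kernel with $K(x,\cdot)\ll\mu+Q(x,\cdot)$ for all $x$. Let $\Phi$ be Borel, and suppose that $\cT u(x):=\Phi(x,Ku(x))$ maps the set of Borel functions $\bX\to[-M,M]^2$ into itself. If $\cT u=u$ $\mu$-a.e.\ for one such function, then $\cT u_\infty=u_\infty$ everywhere for another.
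\end{lemma}

\begin{proof}
Put $u_n:=\cT^nu$, $N_0:=\{u_1\ne u_0\}$ and $N_n:=\{x:Q^n(x,N_0)>0\}$. Each $N_n$ is $\mu$-null. If $x\notin N_{n+1}$, then $Q(x,N_n)=0$, and hence $K(x,N_n)=0$. By induction, $u_{n+1}=u_n$ off $N_n$ and $Ku_{n+1}=Ku_n$ off $N_{n+1}$.

Since $Q$ is eventually dominated and $\mu Q\ll\mu$, each $x$ lies in only finitely many $N_n$. Thus $u_n(x)$ and $Ku_n(x)$ are eventually constant. Let $u_\infty:=\lim u_n$. By dominated convergence the eventual value of $Ku_n(x)$ is $Ku_\infty(x)$. Therefore $\cT u_\infty(x)=u_\infty(x)$.
\end{proof}

\subsection{Proofs in Section \ref{sec:regular}: existence}

Assume that $R^\circ$ is compact and let $\Pi\in\cM(\mu,R)$. Write
\[
\Pi u(x)=\alpha(x)u(x)+Ku(x),\qquad\alpha(x):=\Pi(x,\{x\})\one_{\bX_c}(x).
\]
Then $K(x,\cdot)\ll\mu+R^\circ(x,\cdot)$ for all $x$, so $K$ is compact by Lemma \ref{lem:compact}(b).

We first solve the game at a single state $x$, treating $z=(z_1,z_2)\in\bR^2$ as the value of $(KV,KW)(x)$. For $p\in[0,1]$, and with $x$ suppressed, define $w_p,q_p,v_p,D_p$ successively by
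\begin{align*}
w_p&=pW_S+(1-p)\,\ell\big(\delta_2(\alpha w_p+z_2)\big),&
q_p&=q^*\big(\delta_2(\alpha w_p+z_2)\big),\\
v_p&=\max\big\{V_S,\ q_pg_1+(1-q_p)\delta_1(\alpha v_p+z_1)\big\},&
D_p&=q_pg_1+(1-q_p)\delta_1(\alpha V_S+z_1)-V_S.
\end{align*}
The equations for $w_p$ and $v_p$ are uniform contractions. So all four quantities are well defined, Borel in $(x,z,p)$, and continuous in $(z,p)$. Let $K_0$ bound the absolute values of the payoffs, and put $M:=(K_0+\lambda\log2)/(1-\delta_2)$. If $|z_1|,|z_2|\le(1-\alpha)M$, both contractions preserve $[-M,M]$, so $|v_p|,|w_p|\le M$. Set
\[
E(x,z):=\{p\in[0,1]:\ pD_p\le0\le(1-p)D_p\}.
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Let $V,W$ be bounded Borel functions and $z=(KV,KW)(x)$. If $p\in E(x,z)$ and $(V,W)(x)=(v_p,w_p)$, then \eqref{eq:W}--\eqref{eq:max} hold at $x$ with $p_x=p$.
\item[(b)] If $D_0\le D_1$, then $\{(v_p,w_p):p\in E(x,z)\}$ is nonempty and convex. If $x\in\bX_a$, then $D_0=D_1$.
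\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equations \eqref{eq:W} and \eqref{eq:max} are the definitions of $w_p$ and $v_p$. If $D_p\le0$, then $v_p=V_S$, $V_C=V_S+D_p$ and $(1-p)D_p=0$. If $D_p>0$, then $p=0$ and $V_C\ge V_S+D_p$, so $V=V_C$. In both cases \eqref{eq:V} holds.

(b) Suppose $w_p=w_{p'}=w$ with $p\ne p'$. Subtracting the two equations gives $W_S=\ell(\delta_2(\alpha w+z_2))=w$, so $w$ solves the equation for every $p$. Hence the continuous map $p\mapsto w_p$ is constant or strictly monotone. The same is then true of $q_p$, and of $D_p$, which is an affine function of $q_p$.

If $D_0\le D_1$, it follows that $D$ is constant or strictly increasing. Then $E(x,z)$ is a single point unless $D\equiv0$. In that case $E(x,z)=[0,1]$ and $v_p\equiv V_S$, so the set in question is a segment. Finally, $q_p$ does not depend on $p$ when $\alpha=0$.
\end{proof}

When $D_0>0>D_1$, the set $E(x,z)$ consists of three points, and the corresponding payoff set is not convex. Whenever $D_0>D_1$ we will choose a pure action according to the sign of a weighted average of $D_0$ and $D_1$. The next lemma supplies weights for which ties are negligible.

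\begin{lemma}\label{lem:baire}
Let $\cH$ be a set of pairs of real Borel functions that is compact for convergence in $\mu$-measure. There is a Borel function $\zeta:\bX\to[0,1]$ such that
\[
\mu\big(\bX_c\cap\{a>b,\ (1-\zeta)a+\zeta b=0\}\big)=0,\qquad\forall(a,b)\in\cH.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $\mu(\bX_c)=0$. Otherwise restrict $\mu$ to $\bX_c$ and normalize, so that $\mu$ is atomless. Let $Z$ be the complete metric space $L^1(\mu;[0,1])$. Let $Z_k$ consist of those $\zeta\in Z$ for which some $(a,b)\in\cH$ satisfies
\[
\mu\{a-b\ge1/k,\ (1-\zeta)a+\zeta b=0\}\ge1/k.
\]
By Baire's theorem it suffices to show that each $Z_k$ is closed and has empty interior.

Suppose $\zeta_n\in Z_k$, with pairs $(a_n,b_n)$, and $\zeta_n\to\zeta$. Along a subsequence, $(\zeta_n,a_n,b_n)\to(\zeta,a,b)$ a.e.\ with $(a,b)\in\cH$. The upper limit of the displayed sets has measure at least $1/k$, and up to a null set it lies in the corresponding set for $(\zeta,a,b)$. So $Z_k$ is closed.

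Suppose $Z_k$ contains the closed ball of radius $\eta\in(0,1)$ around $\zeta_0$. Take independent uniform $[0,1]$ variables $U_n$ on $(\bX,\mu)$. Then $\zeta_n:=(1-\eta)\zeta_0+\eta U_n$ lies in $Z_k$, say with the pair $(a_n,b_n)$. The function $\omega_n:=a_n/\max\{a_n-b_n,1/k\}$ equals $\zeta_n$ on a set of measure at least $1/k$. Along a subsequence $\omega_n$ converges in measure to some $\omega$. Hence
\[
\limsup_n\mu\{|\zeta_n-\omega|\le\tau\}\ge1/k,\qquad\forall\tau>0.
\]
For bounded $\phi$, the variables $\phi(U_n)-\int_0^1\phi$ are bounded and orthogonal, so they tend to $0$ weakly in $L^2(\mu)$. Thus $(U_n,\zeta_0,\omega)$ converges in law to a triple whose first entry is uniform and independent of the other two. By the portmanteau theorem, the upper limit above is at most $2\tau/\eta$. This is a contradiction for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: sufficiency of (i)]
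Let $\cU$ be the set of $u=(V,W)\in L^2(\mu)^2$ with values in $[-M,M]^2$. In the weak topology it is convex, compact and metrizable. By Lemma \ref{lem:compact}(a), $K$ is continuous from $\cU$ to $L^1(\mu)^2$ with its norm. So the pairs $(D_0,D_1)$, evaluated at $(x,Ku(x))$ for $u\in\cU$, form a set that is compact in measure. Let $\zeta$ be given by Lemma \ref{lem:baire} for this set. Put $G:=(1-\zeta(x))D_0+\zeta(x)D_1$ and
\[
E'(x,z):=\begin{cases}
E(x,z),&\text{if }D_0\le D_1,\\
\{p\in\{0,1\}:\ pG\le0\le(1-p)G\},&\text{if }D_0>D_1.
\end{cases}
\]
In the second case $D_1\le G\le D_0$, so in both cases $\emptyset\ne E'\subset E$. For fixed $x$, the graph of $E'(x,\cdot)$ is closed. This is clear over the open set $\{D_0>D_1\}$. Over its complement it follows from $E'\subset E$ and the closedness of the graph of $E(x,\cdot)$. Consequently
\[
\Gamma(x,z):=\operatorname{conv}\{(v_p,w_p):p\in E'(x,z)\}
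\]
is nonempty, compact, convex, and upper semicontinuous in $z$. Define
\[
\Psi(u):=\{u'\in\cU:\ u'(x)\in\Gamma(x,Ku(x))\ \text{for $\mu$-a.e.\ }x\}.
\]
This set is convex. It is nonempty because $E'$ has a Borel selector $\hat p(x,z)$.

To see that $\Psi$ has a closed graph, let $u_n\to u$ and $u_n'\to u'$ in $\cU$ with $u_n'\in\Psi(u_n)$. Along a subsequence $Ku_n\to Ku$ a.e. By Mazur's lemma, there are convex combinations of the tails of this subsequence of $(u_n')$ that converge to $u'$ a.e. Upper semicontinuity and convexity of $\Gamma$ give $u'\in\Psi(u)$. The Kakutani--Fan--Glicksberg theorem now yields $u=(V,W)\in\Psi(u)$.

By the choice of $\zeta$ and Lemma \ref{lem:local}(b), for a.e.\ $x$ either $D_0\le D_1$ at $(x,Ku(x))$, or $E'(x,Ku(x))$ is a single point. In both cases taking the convex hull adds nothing. By measurable selection there are $p\in\cR_0$ and a Borel null set $N$ such that, for $x\notin N$,
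\[
p_x\in E(x,Ku(x))\quad\text{and}\quad u(x)=(v_{p_x},w_{p_x}).
\]
By Lemma \ref{lem:local}(a), equations \eqref{eq:W}--\eqref{eq:max} hold a.e. Since $\mu\Pi\ll\mu$, equations \eqref{eq:W} and \eqref{eq:V} are also contractions in $L^\infty(\mu)$. So $W$ and $V$ agree a.e.\ with the true values of $p$, which proves (ii).

Suppose also that $R^\circ$ is eventually dominated. Let $\tilde p(x,z):=p_x$ if $x\notin N$ and $z=Ku(x)$, and let $\tilde p(x,z):=\hat p(x,z)$ otherwise. This is a Borel selector of $E$. Apply Lemma \ref{lem:everywhere} with $Q=R^\circ$ and $\Phi(x,z)=(v_{\tilde p(x,z)},w_{\tilde p(x,z)})$ to obtain $u_\infty$. By Lemma \ref{lem:local}(a), the policy $x\mapsto\tilde p(x,Ku_\infty(x))$ is a regular equilibrium. This proves (iii).
\end{proof}

\subsection{Proofs in Section \ref{sec:regular}: nonexistence}

Clearly (iii) implies (ii). It remains to construct a game with no $\mu$-regular equilibrium when $R^\circ$ is not compact. The game will contain a scalar $\theta\ge0$, which is the leader's value on a certain set. If $\theta=0$, the follower's value $w$ on another set is forced to vanish. If $\theta>0$, however small, $Rw$ is forced to be large. The payoffs then feed this information back into $\theta$ with the opposite sign.

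\begin{proof}[Proof of Theorem \ref{thm:main}: necessity of (i)]
Multiplying $\lambda$ and the follower's payoffs by the same positive constant does not change the equilibria. We may therefore take $\lambda=1$.

\smallskip
\emph{Step 1. An oscillating sequence.}
By Lemma \ref{lem:compact}(c), $Q:=\one_{\bX_c}R^\circ\one_{\bX_c}$ is not compact. In particular $\mu(\bX_c)>0$. Take increasing finite Borel partitions $\cP_k$ of $\bX_c$ that separate points, with $\cP_1$ consisting of three sets of positive measure. The operator $\sum_{A\in\cP_k}\one_AQ\one_A$ has norm $(\mu\otimes Q)(\bigcup_{A\in\cP_k}A\times A)$. This tends to $0$ because $\mu\otimes Q$ does not charge the diagonal. Hence $\one_AR\one_B$ is noncompact for two distinct cells $A,B$ of some $\cP_k$.

The complement of $A\cup B$ in $\bX$ contains a cell of $\cP_1$. It can therefore be partitioned into Borel sets $O,O',C,T_1,T_2,\dots,S_1,S_2,\dots$, all of positive measure. For Borel sets $Y$, and bounded Borel functions $w$ vanishing off $B$, put
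\[
\nu(Y):=\int_AR(x,Y\cap B)\,\mu(dx),\qquad m(w):=\int_A(Rw)^+\,d\mu.
\]
Then $\nu\ll\mu$ and $\nu(\bX)\le1$. By Lemma \ref{lem:compact}(a), after changing signs if necessary, there are $c\in(0,1]$ and a weak-$*$ null sequence $(u_n)$ with $|u_n|\le\one_B$ and $m(u_n)\ge c$. Define $\nu_n$ like $\nu$, with $A\cap\{Ru_n>0\}$ in place of $A$. Then $\nu_n=k_n\nu$ with $0\le k_n\le1$, and
\begin{equation}\label{eq:nun}
\int u_n\,d\nu_n\ge c,\qquad\int w\,d\nu_n\le m(w)\quad\text{for every $w$ as above.}
\end{equation}
Let $(B_j)_{j\ge1}$ enumerate an algebra generating the Borel subsets of $B$. Choose constants
\[
\beta:=\frac c{12},\qquad\gamma:=\frac{1-\delta_2}{16},\qquad L\ge1\ \text{ with }\ \exp\Big(\frac{\delta_2^2c^2L}{36}-1\Big)>\frac4{\delta_1}.
\]
Since $u_n\to0$ weak-$*$, we may pass to a subsequence and relabel so that
\begin{equation}\label{eq:small}
\sum_{i<n}\Big|\int u_n\,d\nu_i\Big|+\sum_{j\ge1}2^{-j}\Big|\int_{B_j}u_n\,d\nu\Big|\le\epsilon_n:=\frac{c\,\delta_1}{16}\Big(\frac\beta2\Big)^{n+1},\qquad n\ge1.
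\end{equation}

\smallskip
\emph{Step 2. The game.}
We can prescribe $V_S$ and $W_S$ freely, by setting $f_1=h_1=V_S$ and $g_2=h_2=W_S-\log2$. Write $[Y]$ for $\mu$ conditioned on $Y$. The data are given in the following table. In each row, the remaining transition probability is assigned to $[O]$.
\[
\begin{array}{crrrrl}
\toprule
x\in&V_S&g_1&W_S&f_2&\ \Pi(x,\cdot)\text{ outside }O\\
\midrule
O&0&-1&0&0&\ 0\\
O'&-1&-4&0&0&\ 0\\
A&-1&0&0&0&\ R(x,\cdot\cap B)\\
C&0&1&0&1&\ \frac12\mu(\cdot\cap A)+\frac12[O']\\[2pt]
T_n&0&0&0&0&\ \frac12[C]+2^{-n-1}[O']\\
S_j&-1&2&0&0&\ \nu(\cdot\cap B_j)\\
B&0&0&-L&L&\ \sum_n\beta^nk_n(x)[T_n]+\gamma\sum_j2^{-j}\one_{B_j}(x)\big([S_j]+[O']\big)\\
\bottomrule
\end{array}
\]
The mass in the last row is at most $1/11+1/8<1/4$, and in the other rows it is at most $1$. Clearly $\Pi\in\cM(\mu,R)$.

Suppose that $p$ is a $\mu$-regular equilibrium. From now on all relations are understood $\mu$-a.e. By \eqref{eq:W}--\eqref{eq:max},
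\[
-1\le V\le2,\qquad|W|\le M':=\frac{L+1}{1-\delta_2}.
\]

\smallskip
\emph{Step 3. The values on each set.}
The set $O$ is absorbing and the leader's payoffs there are nonpositive, while $V\ge V_S=0$. So on $O$ we have $V=0$, $V_C=-q<0$, $p=1$ and $W=0$. On $O'$ it follows that $q=1/2$ and $V_C=-2$, so $V=-1$ and $W=0$.

On $B$ put $\phi:=\Pi V$, and let
\[
w:=W\one_B,\qquad I:=\int|\phi|\,d\nu.
\]
There $V_C=(1-q)\delta_1\phi$. Thus $W=W_C\ge L$ where $\phi>0$, and $W=-L$ where $\phi<0$. Consequently
\begin{equation}\label{eq:onB}
0\le V\le|\phi|\le\tfrac12\quad\text{and}\quad\phi w\ge L|\phi|\qquad\text{on }B.
\end{equation}

On $A$ we get $0\le V_C\le1/2$. Hence $p=0$, $0\le V\le1/2$ and $W=\log(1+e^{\delta_2Rw})$ there.

On $C$ the quantities $\Pi V\in[-\frac12,-\frac14]$ and $b:=\delta_2\Pi W=\frac{\delta_2}2\int_AW\,d\mu$ are constant. Therefore $W\ge0$ on $C$, and $V$ equals the constant
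\[
\theta:=\big(q+(1-q)\delta_1\Pi V\big)^+\in[0,1),\qquad q=\frac1{1+e^{b-1}}.
\]
If $w=0$ $\nu$-a.e., then $W=\log2$ on $A$, so $b<1$, $q>1/2$ and $\theta>0$. In general $W\ge\delta_2(Rw)^+$ on $A$, so $b\ge\delta_2^2m(w)/2$. If $m(w)\ge c^2L/18$, the choice of $L$ gives $(1-q)/q>4/\delta_1$, and hence $\theta=0$. In summary,
\begin{equation}\label{eq:feedback}
w=0\ \ \nu\text{-a.e.}\ \Longrightarrow\ \theta>0,\qquad\qquad m(w)\ge c^2L/18\ \Longrightarrow\ \theta=0.
\end{equation}

On $T_n$ we have $\Pi V=(\theta-2^{-n})/2$, and $\Pi W$ is a nonnegative constant independent of $n$. So $V=\kappa(\theta-2^{-n})^+$ on $T_n$, for a constant $\kappa\in[\delta_1/4,1/2]$ independent of $n$.

On $S_j$ we have $\Pi W=t_j:=\int_{B_j}w\,d\nu$ and $V=V_C=2q+(1-q)\delta_1\int_{B_j}V\,d\nu\in[0,2]$. By \eqref{eq:onB} we can write $V=1+s_j$ there, with
\[
s_j=-\tanh(\delta_2t_j/2)+e_j,\qquad0\le e_j\le I,\qquad|s_j|\le1.
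\]
Inserting these values into the last row of the table gives
\begin{equation}\label{eq:phi}
\phi=\sum_na_nk_n+\gamma\sum_j2^{-j}s_j\one_{B_j},\qquad a_n:=\kappa\beta^n(\theta-2^{-n})^+.
\end{equation}
Integrate \eqref{eq:phi} against $w\,d\nu$. The terms $e_j$ contribute at most $\gamma M'I\le LI/2$. Using \eqref{eq:nun} and \eqref{eq:onB}, we obtain
\begin{equation}\label{eq:energy}
\frac L2I+\gamma\sum_j2^{-j}t_j\tanh(\delta_2t_j/2)\le m(w)\sum_na_n.
\end{equation}

\smallskip
\emph{Step 4. No value of $\theta$ is possible.}
If $\theta=0$, then all $a_n$ vanish, and \eqref{eq:energy} gives $t_j=0$ for all $j$. Hence $w=0$ $\nu$-a.e., which contradicts \eqref{eq:feedback}.

If $\theta>0$, choose $N\ge1$ with $2^{-N}<\theta\le2^{-N+1}$. Then $a_n=0$ for $n<N$, and
\[
a_{N+1}\ge\kappa\beta^{N+1}\frac\theta2\ge\frac{\delta_1}4\Big(\frac\beta2\Big)^{N+1}.
\]
It follows that
\[
\epsilon_{N+1}\le\epsilon_N\le\frac c4a_{N+1},\qquad
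\sum_{n\ge N+2}a_n\le\frac{2\beta}{1-\beta}a_{N+1}\le\frac c4a_{N+1}.
\]
Now use $I\ge\int\phi u_n\,d\nu$ for $n=N+1$ and for $n=N$. By \eqref{eq:nun}, \eqref{eq:small} and \eqref{eq:phi}, this gives
\[
I\ge\frac c2a_{N+1}>0,\qquad I\ge ca_N-2a_{N+1}.
\]
Thus $a_{N+1}\le2I/c$ and $a_N\le5I/c^2$, so $\sum_na_n\le a_N+2a_{N+1}\le9I/c^2$. Then \eqref{eq:energy} yields $m(w)\ge c^2L/18$, which again contradicts \eqref{eq:feedback}.
\end{proof}

\subsection{Proofs in Section \ref{sec:approx}}

Let Assumption \ref{asp:analytic} hold. A single application of $\Pi$ need not give compactness. We show that it gives compactness in certain directions, that the players' responses preserve this, and that $d$ applications exhaust all directions.

Let $F_n(x,\xi_1,\dots,\xi_n)$ be the $n$-step map. By the assumption and Sard's theorem, there is $n_0$ such that the derivative of $F_{n_0}$ in the noise variables has rank $d$ at some point. By analyticity it has rank $d$ a.e.\ on $\bX\times U^{n_0}$. By the chain rule $dF$ has rank $d$ somewhere, and hence a.e. So preimages of null sets under $F$, and under every $F_n$, are null. In particular $\mu R\ll\mu$.

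For a connected open set $\Omega\subset\bR^N$, let $\bF(\Omega)$ be the field of quotients of analytic functions on $\Omega$. By a \emph{distribution} we mean an $\bF(\Omega)$-linear space $\Delta\subset\bF(\Omega)^N$ of vector fields that is closed under Lie brackets. Off a closed null set, its basis in reduced row echelon form is analytic and spans an involutive subbundle $\Delta(x)$. By the Frobenius theorem, every point off that set has a neighborhood carrying an analytic submersion $\chi$ with $\ker d\chi=\Delta$. We call $\chi$ a \emph{chart} of $\Delta$.

Let $\Delta$ be a distribution on $\bX$ with echelon basis $(Z_i)$. Let $F^*\Delta$ be the space of fields $Z$ on $\bX\times U$ such that $dF\,Z$ lies in the $\bF(\bX\times U)$-span of the $Z_i\circ F$. Its dimension is $\dim\Delta+m$. Let $\cE$ be the distribution spanned by $F^*\Delta$, the fields $\partial_{\xi_1},\dots,\partial_{\xi_m}$, and all their iterated brackets.

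\begin{lemma}\label{lem:tower}
There is a unique distribution $\Delta^+$ on $\bX$ such that $\cE$ is spanned by $\Delta^+$ and the $\partial_{\xi_j}$. If $\Delta_0:=0$ and $\Delta_{k+1}:=\Delta_k^+$, then $\dim\Delta_d=d$.
\end{lemma}

\begin{proof}
The echelon basis of $\cE$ consists of the $\partial_{\xi_j}$ and of fields $Y_i$ without $\xi$-components. The brackets $[\partial_{\xi_j},Y_i]$ and $[Y_i,Y_{i'}]$ lie in $\cE$ and have zero pivot entries, so they vanish. In particular each coefficient $f/g$ of $Y_i$ has zero $\xi$-derivatives. Near a point $(x_0,\xi_0)$ with $g\ne0$ this gives $f(x,\xi)g(x,\xi_0)=f(x,\xi_0)g(x,\xi)$, and the identity extends to the connected set $\bX\times U$. So the $Y_i$ are commuting fields on $\bX$, and they span $\Delta^+$.

The map $\Delta\mapsto\Delta^+$ preserves inclusions. Hence $(\Delta_k)$ increases, and $\Delta:=\Delta_d$ satisfies $\Delta^+=\Delta$. For this $\Delta$, the spaces $F^*\Delta\subset\cE$ have equal dimension, so they coincide. Thus $dF$ maps $\Delta(x)\times\bR^m$ into $\Delta(F(x,\xi))$ for a.e.\ $(x,\xi)$. By induction, the derivative of $F_{n_0}$ in the noise variables has range in $\Delta(F_{n_0})$ a.e. Therefore $\dim\Delta=d$.
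\end{proof}

The next lemma is a qualitative form of known smoothing estimates for Radon transforms \cite{CNSW,Seeger}. We include a proof, which uses the iteration idea of \cite{CNSW}.

\begin{lemma}\label{lem:radon}
Let $\Omega\subset\bR^N$ be a bounded open box with normalized Lebesgue measure, and let $\pi_1,\pi_2$ be analytic submersions on a neighborhood of $\overline\Omega$. Suppose that the vector fields tangent to the fibers of $\pi_1$ or of $\pi_2$, together with their iterated brackets, span $\bR^N$ at every point. Let $E_i$ be conditional expectation given $\pi_i$. Then $\{E_1E_2v:|v|\le1\}$ is relatively compact in $L^1(\Omega)$.
\end{lemma}

\begin{proof}
By the coarea formula, $E_i$ is a Markov kernel that redraws the point within its $\pi_i$-fiber, with a density with respect to the volume of the fiber. Say that a measure has \emph{type} $(k,i)$ if it is a countable sum of measures, each absolutely continuous on a connected analytic submanifold of dimension at least $k$ whose tangent spaces contain $\ker d\pi_i$. Each $E_i(z,\cdot)$ has type $(0,i)$.

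Let $\rho$ be absolutely continuous on such a manifold $\Sigma$, with $i=1$. If $\dim\Sigma=N$, then $\rho E_2$ is absolutely continuous, because $E_2$ preserves Lebesgue measure. If $\dim\Sigma<N$, the bracket condition shows that $\ker d\pi_2\not\subset T\Sigma$ at some point of $\Sigma$. The maximal rank $r$ of $\pi_2|_\Sigma$ then satisfies
\[
r+\dim\ker d\pi_2\ge\dim\Sigma+1.
\]
By analyticity this rank is attained on an open subset of full measure in $\Sigma$. By the constant rank theorem, the image of $\rho$ under $\pi_2$ is a countable sum of absolutely continuous measures on $r$-dimensional analytic submanifolds $\Sigma'$. So $\rho E_2$ is a countable sum of absolutely continuous measures on the components of the manifolds $\pi_2^{-1}(\Sigma')$. Thus $E_2$ turns type $(k,1)$ into type $(\min\{k+1,N\},2)$. The same holds with the indices exchanged.

Let $S:=E_2E_1E_2$. It follows that $S^N=E_2(E_1E_2)^N$ has a Lebesgue density, so it is compact by Lemma \ref{lem:compact}(b). The operator $S$ is self-adjoint and nonnegative on $L^2(\Omega)$. If $|v_n|\le1$ and $v_n\to0$ weak-$*$, the spectral theorem and Jensen's inequality give
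\[
\|E_1E_2v_n\|_2^{2N}=\langle Sv_n,v_n\rangle^N\le\langle S^Nv_n,v_n\rangle\to0.
\]
Lemma \ref{lem:compact}(a) completes the proof.
\end{proof}

We now define compactness in the directions of a distribution $\Delta$ on $\bX$. A \emph{$\Delta$-algebra} is a $\sigma$-algebra, taken modulo null sets, generated by a countable Borel partition $(P_i)$ of almost all of $\bX$ and by functions $\chi_i\one_{P_i}$, where $\chi_i$ is a chart of $\Delta$ whose domain contains $P_i$. Any two charts are locally functions of each other. Hence, after refining the partitions, any two $\Delta$-algebras are contained in a third.

A uniformly bounded family $\cC$ of functions is \emph{$\Delta$-compact} if, for every $\eta>0$, there is a $\Delta$-algebra $\cG$ such that each member of $\cC$ is within $L^1(\mu)$-distance $\eta$ of a $\cG$-measurable function. The following facts are direct consequences of the definition.
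\begin{enumerate}
\item[(P1)] Every bounded family is $\Delta$-compact for $\Delta=0$. If $\dim\Delta=d$, a $\Delta$-compact family is relatively compact in $L^1(\mu)$.
\item[(P2)] A bounded family that is relatively compact in $L^1(\mu)$ is $\Delta$-compact for every $\Delta$.
\item[(P3)] $\Delta$-compactness is preserved by closed convex hulls, by applying a Lipschitz function to members of finitely many $\Delta$-compact families, and by $L^1(\mu)$-approximation that is uniform over the family.
\end{enumerate}

\begin{lemma}\label{lem:gain}
If $\Pi\in\cM(\mu,R)$ and $\cC$ is $\Delta$-compact, then $\Pi\cC$ is $\Delta^+$-compact.
\end{lemma}

\begin{proof}
By (P1) we may assume $\Delta^+\ne0$. Since $\mu\Pi\ll\mu$, the operator $\Pi$ is uniformly continuous in $L^1(\mu)$ on uniformly bounded sets. So we may assume that $\cC$ consists of functions $u=\sum_i\one_{P_i}\,v_i\circ\chi_i$, with fixed $P_i,\chi_i$ and Borel $|v_i|\le1$. For a Borel density $k$,
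\[
\Pi u(x)=\int k(x,y)u(y)\,\mu(dy)+\sum_i\int_U\rho_i(x,\xi)\,v_i\big(\chi_i(F(x,\xi))\big)\,d\xi,
\]
where $\rho_i:=k(x,F)\one_{P_i}(F)\,d\sigma/d\xi$ and $\sum_i\rho_i\in L^1(\mu\otimes d\xi)$. The first term is handled by Lemma \ref{lem:compact}(b) and (P2). By (P3) it suffices to treat one index $i$, and to replace $\rho_i$ by the members of a family whose linear span is dense in $L^1(\mu\otimes d\xi)$ on the domain of $G:=\chi_i\circ F$.

Near almost every point of that domain, the following hold. The map $G$ is a submersion with $\ker dG=F^*\Delta$. The fields in $\ker dG$, the $\partial_{\xi_j}$, and their iterated brackets span $\cE$ pointwise. There are analytic coordinates $x=(s,y)$ in which $y$ is a chart of $\Delta^+$, so that $\cE=\ker dy$. Since $\ker dG\subset\ker dy$, the map $y$ locally factors through $G$ by a submersion. After a change of coordinates in the target we may thus write $G=(H,y)$.

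Indicators of boxes $\Omega_s\times\Omega_y\times\Omega_\xi$ with compact closure in such neighborhoods have dense span. It therefore remains to treat the functions that vanish off $\Omega_s\times\Omega_y$ and are given there by
\begin{equation}\label{eq:box}
(s,y)\mapsto T_y[v(\cdot,y)](s),\quad|v|\le1,\qquad\text{where }\ T_y\psi(s):=\int_{\Omega_\xi}\psi(H(s,y,\xi))\,d\xi.
\end{equation}
For fixed $y$, Lemma \ref{lem:radon} applies on $\Omega_s\times\Omega_\xi$ with $\pi_1=s$ and $\pi_2=H(\cdot,y,\cdot)$. So $\{T_y\psi:|\psi|\le1\}$ is relatively compact in $L^1(ds)$. If $A_j$ denotes averaging over the cells of the $j$th dyadic partition of $\Omega_s$, then
\[
\omega_j(y):=\sup_{|\psi|\le1}\|T_y\psi-A_jT_y\psi\|_{L^1(ds)}\to0.
\]
The functions $\omega_j$ are uniformly bounded. They are measurable, since the supremum can be taken over a fixed countable set of simple functions. Hence $\int\omega_j(y)\,dy\to0$.

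So the functions \eqref{eq:box} are approximated by their dyadic averages in $s$, uniformly in $v$. This holds in $L^1(ds\,dy)$, and by boundedness also in $L^1(\mu)$. For each $j$, these averages are measurable with respect to a single $\Delta^+$-algebra.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Let $\eta:=(1-\delta_2)\varepsilon$ and $\psi(t):=\min\{1,t^+/\eta\}$, so that
\begin{equation}\label{eq:regret}
0\le t^+-t\psi(t)\le\eta,\qquad t\in\bR.
\end{equation}
Put $r:=\one_{\{h_2\ge g_2\}}$, $\bar V_S:=rh_1+(1-r)f_1$ and $\bar W_S:=\max\{h_2,g_2\}$. For a pair $u=(V,W)$ define
\begin{gather*}
q:=\psi(f_2-\delta_2\Pi W),\qquad\bar V_C:=qg_1+(1-q)\delta_1\Pi V,\qquad\bar W_C:=qf_2+(1-q)\delta_2\Pi W,\\
p:=\psi(\bar V_S-\bar V_C),\qquad\cT u:=\big(p\bar V_S+(1-p)\bar V_C,\ p\bar W_S+(1-p)\bar W_C\big).
\end{gather*}
Let $\cU_0$ be the set of pairs whose entries are bounded by the payoff bound $K_0$. The map $\cT$ sends $\cU_0$ into itself and is continuous in $L^1(\mu)$. On $\cU_0$, the pair $\cT u$ is a fixed Lipschitz function of $\Pi u$ and $(f_2,g_1,\bar V_S,\bar W_S)$.

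Let $\cU_{k+1}$ be the closed convex hull of $\cT\cU_k$ in $L^1(\mu)^2$. These sets decrease, so $\cT\cU_k\subset\cU_k$. By Lemma \ref{lem:gain} and (P1)--(P3), $\cU_k$ is $\Delta_k$-compact. By Lemma \ref{lem:tower}, $\cU_d$ is compact. Schauder's theorem gives $u$ with $\cT u=u$ a.e. By Lemma \ref{lem:everywhere}, with $Q=R$ and $K=\Pi$, we may assume that $\cT u=u$ everywhere.

For the associated triple $(p,(r,q))$, the equation $u=\cT u$ says that $V$ and $W$ solve the linear equations for the unregularized payoffs. Hence they are those payoffs. By \eqref{eq:regret}, the leader gains at most $\eta$ from a one-step deviation.

The follower's optimal value $W^*$ against $p$ solves $W^*=p\bar W_S+(1-p)W_C^*$, where $W_C^*:=\max\{f_2,\delta_2\Pi W^*\}$. By \eqref{eq:regret}, in the supremum norm,
\[
\|W_C^*-\bar W_C\|\le\eta+\delta_2\|W^*-W\|\le\eta+\delta_2\|W_C^*-\bar W_C\|.
\]
So $\|W_C^*-\bar W_C\|\le\varepsilon$. Since $r$ is optimal when the leader stops, the follower gains at most $\varepsilon$ against any $p'\oplus_1p$. Both conditions of Definition \ref{def:eps} hold.
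\end{proof}

\subsection{Proof in Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition \ref{prop:affine}]
Let $\rho$ be a finite measure and $Qu(x):=\int u(Hx+\xi)\rho(d\xi)$. We claim that $Q$ is compact if and only if $\hat\rho$ vanishes at infinity.

The functions $e_k(y):=e^{ik\cdot y}$ tend to $0$ weak-$*$ as $|k|\to\infty$, and $|Qe_k|=|\hat\rho(k)|$. By Lemma \ref{lem:compact}(a), this proves necessity.

Conversely, suppose that $\hat\rho$ vanishes at infinity. Let $|u_n|\le1$ with $u_n\to0$ weak-$*$, and let $Y$ be a ball. The Fourier transforms of $u_n\one_Y$ are uniformly bounded, are bounded in $L^2$, and tend to $0$ pointwise. By Plancherel's theorem, $Q(u_n\one_Y)\to0$ in $L^2(dx)$, and hence in $L^1(\mu)$. The remainder $Q(u_n\one_{Y^c})$ has $L^1(\mu)$-norm at most $\mu Q(Y^c)$, which is small for large $Y$. This proves the claim.

The first assertion follows by taking $\rho=\sigma$ and applying Lemma \ref{lem:compact}(b) to $R^\circ\le R$. If $H$ is the identity, then $R^\circ=Q$ for $\rho=\sigma(\cdot\setminus\{0\})$, which gives the second.
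\end{proof}

\end{document}
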